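\documentclass[12pt,english]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\def\one{{\bf 1}}
\def\Var{{\rm Var}\,}
\def\Cov{{\rm Cov}\,}

\title{Bayesian aggregation of two forecasts\\ via Archimedes' theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the formula of Ernst, Pemantle, Satop{\"a}{\"a}
and Ungar for the Bayesian aggregate of two forecasts. For forecasts
$p \leq q$, we show that the aggregate is the probability that a uniform
point of $[0,p]$ exceeds an independent uniform point of $[0,1-q]$.
\end{abstract}

\section{Introduction} \label{sec:intro}

Two experts who assess the same event will usually have seen some of the
same evidence. The right way to combine their forecasts depends on how much
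they share, and a decision maker who hears from each of them only once has
little means of finding this out. Ernst, Pemantle, Satop{\"a}{\"a} and
Ungar \cite{EPSU} addressed the problem by putting a uniform prior on the
overlap in the Gaussian partial information model of \cite{SPU}. Their
aggregator is a quotient of two complicated integrals. Their main theorem
says that it is nevertheless a piecewise rational function of the forecasts.

This note proves that theorem without evaluating either integral. We build
the model from two random directions in $\R^3$. Conditionally on the
directions, it is the Gaussian model. Conditionally on the other
ingredients, the experts' signals are independent uniform points of an
interval, and the formula follows from Bayes' rule for the endpoints.

The rest of the introduction sets out the model and reviews earlier work.
\S\ref{sec:fixed} gives the construction for a fixed overlap.
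\S\ref{sec:bayesian} states and proves the formula (Theorem~\ref{th:main}),
and \S\ref{sec:comparison} compares the argument with the original
computation.

\subsection{Gaussian partial information model}

Let $\{X_B\}$ be white noise on a set $S$ of measure $2$: a centered
Gaussian process with $\Cov(X_B,X_{B'}) = |B \cap B'|$. The event to be
forecast is $A := \{X_S \geq 0\}$. Expert $i \in \{1,2\}$ sees the noise in
a set $B_i \subseteq S$ of measure $1$. With $\rho := |B_1 \cap B_2|$, the
vector $(X_S,X_{B_1},X_{B_2})$ has covariance matrix
$$
\Sigma_\rho := \begin{pmatrix} 2 & 1 & 1 \\ 1 & 1 & \rho \\ 1 & \rho & 1
\end{pmatrix}.
$$
Write $\phi$ and $\Phi$ for the standard normal density and distribution
function. The unseen part $X_S - X_{B_i}$ is a standard normal independent
of what expert $i$ sees, so that expert's forecast is $\Phi(X_{B_i})$.

\subsection{The Bayesian aggregator} \label{sec:def}

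Now let $\rho$ be uniform on $[0,1]$. The aggregator $g(p,q)$ is the
conditional probability of $A$ given that the forecasts are $p$ and $q$.
It is defined at every point of $(0,1)^2$ by
\begin{equation} \label{eq:def}
g(p,q) := \frac{\int_0^1 \P(A \mid X_{B_1}=x,\, X_{B_2}=y,\, \rho)\,
   \phi_\rho(x,y)\, d\rho}{\int_0^1 \phi_\rho(x,y)\, d\rho},
\end{equation}
where $x = \Phi^{-1}(p)$, $y = \Phi^{-1}(q)$, and $\phi_\rho$ is the
standard bivariate normal density with correlation $\rho$.

All we need from \eqref{eq:def} is that this version of the conditional
probability is continuous. Indeed, $\Sigma_\rho$ is nonsingular for
$0<\rho<1$, so both integrands are positive and continuous in $(x,y)$.
Both are at most $(1-\rho^2)^{-1/2}$, so dominated convergence applies.

\subsection{Earlier work}

The proof in \cite{EPSU} is the only previous one that we know. It first
computes the aggregator for fixed $\rho$. It then applies the bivariate and
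trivariate reduction formulas of Plackett \cite{Plackett} to the two
integrals in \eqref{eq:def}. This leaves two singular trivariate normal
probabilities, which are found by dissecting regions of the plane.

The work closest to our method concerns mixtures of uniform distributions.
It is classical that a $\chi_3$ variable times an independent uniform
variable on $[-1,1]$ is standard normal; see \cite{PR} for the connection
between Archimedes' theorem and the normal law. Bryson and Johnson
\cite{BJ} considered two independent uniforms multiplied by a common
$\chi_3$ variable. Zhang, Brown, George and Zhao \cite{ZBGZ} showed, by
direct integration, that this pair has the law of a bivariate normal whose
correlation is uniform on $[-1,1]$. Their identity underlies our argument,
but we do not assume it. It comes out of applying a standard device,
conditioning a random projection in two ways, to the pair
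$(G \cdot e_1, G \cdot e_2)$ below. Our contribution is to realize the
forecasting model in this way and to identify the resulting posterior.

\section{Construction for fixed parameters} \label{sec:fixed}

Let $M,G_1,G_2,G_3$ be independent centered normal variables of variance
$1/2$, and put $G := (G_1,G_2,G_3)$. For unit vectors $e_1,e_2 \in \R^3$,
define
\begin{equation} \label{eq:X}
X_0 := 2M, \qquad X_1 := M + G \cdot e_1, \qquad X_2 := M + G \cdot e_2 .
\end{equation}

\begin{proposition} \label{pr:fixed}
The vector $(X_0,X_1,X_2)$ is centered Gaussian with covariance
$\Sigma_\rho$, where $\rho = (1 + e_1 \cdot e_2)/2$.
\end{proposition}

\noindent{\sc Proof:}
The vector is a linear function of $(M,G)$. We have $\Var X_0 = 2$ and, for
$i,j \in \{1,2\}$, $\Cov(X_0,X_i) = 1$ and
$\Cov(X_i,X_j) = (1 + e_i \cdot e_j)/2$.
\hfill $\Box$

\section{Bayesian model} \label{sec:bayesian}

We randomize the overlap by randomizing the directions. The tool is
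Archimedes' theorem:
\begin{quote}
\emph{If $e$ is uniform on the unit sphere of $\R^3$ and $v \neq 0$ is
fixed, then $v \cdot e$ is uniform on $[-|v|,|v|]$.}
\end{quote}
(The sphere is the surface of revolution of $f(z) = \sqrt{1-z^2}$ about the
direction of $v$, and its area element is
$2\pi f \sqrt{1+f'^2}\, dz = 2\pi\, dz$.)

\begin{theorem}[{\cite[Theorem 1]{EPSU}}] \label{th:main}
For all $p,q \in (0,1)$,
\begin{equation} \label{eq:main}
g(p,q) = \begin{cases}
\dfrac{p-(1-2q)}{2q} & \text{if } p \geq \max\{q,1-q\}, \\[2ex]
\dfrac{p}{2(1-q)}    & \text{if } p \leq \min\{q,1-q\}, \\[2ex]
\dfrac{q-(1-2p)}{2p} & \text{if } q \geq \max\{p,1-p\}, \\[2ex]
\dfrac{q}{2(1-p)}    & \text{if } q \leq \min\{p,1-p\}.
\end{cases}
\end{equation}
\end{theorem}

\noindent{\sc Proof:}
In \eqref{eq:X}, take $e_1$ and $e_2$ uniform on the sphere, independent of
each other and of $(M,G)$. By Archimedes' theorem,
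$\rho = (1+e_1 \cdot e_2)/2$ is uniform on $[0,1]$. By
Proposition~\ref{pr:fixed}, $(X_0,X_1,X_2)$ then has the law of
$(X_S,X_{B_1},X_{B_2})$ under the uniform prior. We may therefore take the
forecasts to be $\Phi(X_1)$ and $\Phi(X_2)$, and the event to be
$A = \{X_0 \geq 0\}$.

\subsection{Computation of the posterior}

Put $R := |G|$ and condition on $(M,G)$. By Archimedes' theorem again, $X_1$
and $X_2$ are independent and uniform on the interval with endpoints
$$
L := M - R, \qquad H := M + R .
$$
This conditional law depends only on $(M,R)$. By polar coordinates in
$\R^3$, the density of $(M,R)$ is proportional to $r^2 e^{-m^2-r^2}$ for
$r>0$. Hence the density of $(M,R,X_1,X_2)$ is proportional to
$$
r^2 e^{-m^2-r^2} \cdot \frac{1}{(2r)^2}\,
\one\{ x,y \in (m-r,\, m+r) \} .
$$
The powers of $r$ cancel. Under the linear substitution $\ell = m-r$,
$h = m+r$ we have $m^2+r^2 = (\ell^2+h^2)/2$, so the density of
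$(L,H,X_1,X_2)$ is proportional to
\begin{equation} \label{eq:post}
\phi(\ell)\, \one\{\ell < \min(x,y)\} \cdot
\phi(h)\, \one\{h > \max(x,y)\} .
\end{equation}
Thus, given $X_1=x$ and $X_2=y$, the endpoints $L$ and $H$ are independent
standard normals, conditioned to lie below $\min(x,y)$ and above
$\max(x,y)$ respectively.

\subsection{Computation of the aggregator}

By symmetry, suppose that the forecasts $p = \Phi(x)$ and $q = \Phi(y)$
satisfy $p \leq q$. Given these forecasts, \eqref{eq:post} shows that
$$
U := \Phi(L) \qquad \text{and} \qquad V := \Phi(-H)
$$
are independent and uniform on $[0,p]$ and $[0,1-q]$ respectively. Since
$X_0 = L+H$, we have $A = \{L \geq -H\} = \{U \geq V\}$. Under the
conditional law, the probability of this event is
\begin{equation} \label{eq:UV}
\P(U \geq V) = \begin{cases}
\dfrac{\E U}{1-q} = \dfrac{p}{2(1-q)} & \text{if } p \leq 1-q, \\[2ex]
1 - \dfrac{\E V}{p} = 1 - \dfrac{1-q}{2p} & \text{if } p \geq 1-q .
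\end{cases}
\end{equation}
These are the second and third lines of \eqref{eq:main}, and exchanging $p$
and $q$ gives the other two. The forecasts have a positive density, so this
proves \eqref{eq:main} almost everywhere on $(0,1)^2$. Both sides are
continuous (see \S\ref{sec:def} for the left side), so it holds everywhere.
\hfill $\Box$

\section{Comparison with the original computation} \label{sec:comparison}

Consider the hypothetical forecasts $p=0.6$ and $q=0.8$ used in
\cite{EPSU}. Here $U$ is uniform on $[0,0.6]$ and $V$ is uniform on
$[0,0.2]$. The event fails with probability $\E V/0.6 = 1/6$, so the
aggregate is $5/6$. This agrees with the value $0.833$ tabulated there.

The intermediate quantities of \cite{EPSU} also acquire a meaning. For
$p<q$, the denominator and numerator computed there are $2\pi$ times the
areas of the rectangle $[0,p] \times [0,1-q]$ and of its part
$\{u \geq v\}$. The aggregator is piecewise rational because it is the
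fraction of a rectangle lying on one side of a line.

Finally, the proof gives the whole posterior law of $X_S$, and not only the
law of its sign. Given forecasts $p \leq q$, the variable $X_S$ is
distributed as $\Phi^{-1}(U) - \Phi^{-1}(V)$, with $U$ and $V$ independent
and uniform on $[0,p]$ and $[0,1-q]$.

\end{document}
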